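# MDS Array BP-XOR Codes: $\binom nk$ Rows Are Necessary and Sufficient up to a Polynomial Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** An array BP-XOR code spreads $kb$ source symbols over $n$ nodes so that Belief Propagation (BP) recovers them from any $k$ nodes. It is Maximum Distance Separable (MDS) if every node holds exactly $b$ coded symbols. In hierarchical coded matrix multiplication, the height $b$ is the number of tasks per node. We determine the least height of an MDS array BP-XOR code up to a factor polynomial in $n$. For all $2\le k<n$, every such code has $b\ge\binom nk/(k(n-k+1))$, and an explicit code exists for every $b\ge n^{10}\binom nk$. Its maximum degree is less than three times the least possible. At a fixed rate $r=k/n$, the least height is therefore $2^{(h(r)+o(1))n}$, where $h$ is the binary entropy. We also quantify the effect of coding overhead at a fixed rate. If $\log b=n^{o(1)}$, every code needs on average $(1-r-o(1))\ln n$ extra symbols per node. A random construction, with unrestricted degree, uses $O(\log n+\sqrt b)$. Thus a fixed positive relative overhead lowers the least height to $\Theta(\log n)$, whereas constructions from projection geometry require $\Theta(n^2)$.

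## I. Introduction

A computation divided among many machines finishes only when its slowest part does. Coded computation protects against these *stragglers* by adding redundant tasks, so that the output of any $k$ out of $n$ nodes determines the result [3]. The master must then decode, and in a large cluster decoding can cost more time than the redundancy saves. Arslan [1] proposed array BP-XOR codes for this setting. Each node has many cores and computes one column of the array, and the master recovers the matrix product by subtractions alone.

This proposal depends on the existence of codes whose columns are short enough for the nodes. We study how short the columns can be.

### A. Linear Array Codes

In an array BP-XOR code, every coded symbol is the XOR of some source symbols. The decoder repeatedly finds a coded symbol with exactly one unknown source symbol and solves for it. Wang [4] introduced these codes and treated the MDS cases $k=2$ and $n-k=2$. Paterson, Stinson and Wang [5] gave further constructions and necessary conditions, mainly in terms of the degree of the coded symbols. For codes of degree $k$, their condition $n\le kb+1+\max\{k-3,0\}$ only asks that $b$ be about $n/k$.

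Arslan [1], [2] relaxed the MDS requirement by allowing columns of average height $(1+\epsilon)b$. His constructions use the Mojette transform [6]. At a fixed rate they have $\epsilon=\Theta(n^2/b)$. The zigzag-decodable codes of [7], [8] also add a quadratic number of symbols per column. Hanaki and Nozaki [9] reduce this to a logarithmic number, but replace BP by algebraic decoding.

### B. Motivation and Contributions

These results leave open both the height that exact codes need and the height that the relaxation saves. We prove the following.

1. For all $2\le k<n$, the least height of an MDS array BP-XOR code lies between $n^{-2}\binom nk$ and $n^{10}\binom nk$ (Theorem III.1). This is the main result, and most of the work is in the construction.
2. At a fixed rate, an arbitrary code with subexponential height needs $\Omega(\log(n/\log(kb)))$ extra symbols per column on average (Theorem IV.1 and Corollary IV.2).
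3. At a fixed rate and a fixed overhead $\epsilon>0$, the least height is $\Theta(\epsilon^{-1}\log n)$ as $n\to\infty$, when the degree is unrestricted (Corollary IV.5). With 10% stragglers, the leading constants of the two bounds differ by less than 0.005%.

The exact construction starts from shift-XOR codes of the kind used in [6], [7] and removes their boundary losses with rows prepared in advance. This plan resembles the absorbing method of combinatorics [11]. The added rows use additive secret sharing for each decoding set, as in [12]. They also use the fact, familiar from slice functions [13], that monotone tests can identify a set of known size.

The converse for exact codes is a covering argument, analogous to those for stopping redundancy in [10]. The overhead converse uses the hitting argument from radio networks [14], [15]. The random construction combines LT codes [16], the square-root ripple of [17], the Poisson model of [18], and nested sets as in the Decay protocol [19].

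Section II fixes the model. Section III treats exact codes and Section IV treats codes with overhead. Section V evaluates the bounds and Section VI lists what remains open. Two proofs are given in the appendices.

## II. Coded Computation System Model

We keep the notation of [1]. The $K=kb$ entries of the product $\mathbf A^\intercal\mathbf B$ are the *source symbols*. Node $j\in[n]=\{1,\dots,n\}$ computes column $j$ of the code, which consists of $b_j$ *cells*. A cell is the XOR of a set of source symbols, and its *degree* is the size of that set. The maximum degree is $\sigma$. All arguments remain valid when XOR is replaced by addition in any abelian group, so they apply to real matrices.

Throughout, $2\le k<n$, the number of stragglers is $t=n-k$, and the rate is $r=k/n$. A *survivor set* is a $k$-subset of $[n]$, and $N=\binom nk$ is the number of survivor sets.

**Definition II.1.** An *array BP-XOR code* is such an array for which BP recovers all source symbols from the columns of every survivor set. Its *overhead* $\epsilon$ is defined by
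$$b'=\frac1n\sum_{j=1}^n b_j=(1+\epsilon)b .$$
The code is *MDS* if $b_j=b$ for all $j$. We call $b$ its *height*, and write $b_\epsilon(n,k)$ for the least height of a code with overhead at most $\epsilon$.

Every survivor set holds at least $K$ cells, so overhead zero is equivalent to the MDS property. Our constructions have columns of equal size, so the results also hold if overhead is measured on the $k$ largest columns.

A cell *isolates* a set $U$ of source symbols if it contains exactly one member of $U$. A column isolates $U$ if one of its cells does.

**Lemma II.2.** In an array BP-XOR code, every nonempty set of source symbols is isolated by at least $t+1$ columns.

*Proof.* For each survivor set, the cell that yields the first recovered member of $U$ isolates $U$. The isolating columns therefore meet every $k$-subset of $[n]$. ∎

In particular, every source symbol occurs in at least $t+1$ columns. Counting occurrences as in [5], every MDS code satisfies
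$$\sigma\ge k(t+1)/n. \tag{1}$$

The outcome of BP does not depend on the order of its steps. To prove decodability, it suffices to exhibit one successful order.

## III. MDS Array BP-XOR Codes of Nearly Minimum Height

### A. The Main Theorem

**Theorem III.1.** Let $2\le k<n$ and $t=n-k$.

(a) Every MDS array BP-XOR code satisfies
$$b\ge \frac{1}{k(t+1)}\binom nk .$$

(b) For every integer $b\ge 7k^5t^3n^2\binom nk$, there is an explicit MDS array BP-XOR code of height $b$ with $\sigma\le\min\{k,2t\}+1$.

Since $kt\le n^2/4$, the theorem gives
$$n^{-2}\binom nk\le b_0(n,k)\le n^{10}\binom nk .$$
The degree in (b) is less than three times the bound (1). Indeed, $(k+1)n<3k(t+1)$ when $k\le 2t$, and $(2t+1)n<3k(t+1)$ when $k\ge2t$.

*Proof of (a).* Fix a survivor set $S$ and let $v$ be the last symbol that BP recovers. There are $K$ cells in $S$ and $K$ decoding steps, so every cell is used. A cell used before the last step cannot contain $v$. Hence $v$ occurs in exactly one column $j$ of $S$. By Lemma II.2, the set of columns containing $v$ is exactly $([n]\setminus S)\cup\{j\}$. A given symbol can thus be last for at most $t+1$ survivor sets, and $K(t+1)\ge N$. ∎

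The proof of (b) occupies the rest of this section. We begin with shift-XOR arrays in which each survivor set needs a few symbols to start and leaves a few cells unused. For each survivor set $T$ we then add rows that give $T$ its starting symbols. Each of these rows also creates a symbol that $T$ cannot see, which we place in one of the cells that $T$ leaves unused. The main difficulty is that all other survivor sets must decode the added rows without wasting a cell.

### B. Discrete Geometry Construction of Strips

Put $D=kn$ and $\Delta=k^2n$. We use *positions* $l\in\{0,\dots,n-1\}$ and *streams* $p\in\{0,\dots,k-1\}$. Define
$$P(0)=\{0\},\qquad P(l)=\bigl\{p:\ \lfloor l/t\rfloor-\lfloor p/t\rfloor\in\{0,1\}\bigr\}\quad(l\ge1).$$
Then $|P(l)|\le\min\{k,2t\}$.

**Construction III.2 (strip).** A strip of length $L$ has $L$ rows and $k(L+D)$ source symbols $x_p(\tau)$, where $1\le\tau\le L+D$. Its cell in row $i$ and position $l$ is
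$$\bigoplus_{p\in P(l)}x_p(i+pl).$$
The symbols with $\tau\le D$ or $\tau>L$ form the *border*.

Note that the cell in row $i$ and position $0$ is the single symbol $x_0(i)$.

A strip can be decoded from both ends, and the two passes can meet at a place of our choice.

**Lemma III.3.** Let $S$ be a set of $k$ positions, and let $\theta$ be an integer with $\Delta\le\theta\le L-\Delta$. There is a set of at most $2kD$ border symbols, called the *seeds* of $S$, whose size does not depend on $L$ or $\theta$. Given the seeds and the cells in the positions of $S$, the following hold.

1. Some sequence of BP steps recovers the whole strip and leaves cells unused only in rows $\theta-\Delta+1,\dots,\theta$. We call these cells *idle*. The number of seeds exceeds the number of idle cells by exactly $kD$.
2. BP recovers the whole border using only the first $\Delta$ and the last $\Delta$ rows.
3. For $i\le L-\Delta$, BP recovers $x_0(i)$ using only the first $i+\Delta$ rows.

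*Proof.* See Appendix A. ∎

The code will contain one strip for each $j\in[n]$. In strip $j$, position $l$ is placed in column $j+l$ modulo $n$. Thus position $0$ of strip $j$ lies in column $j$.

### C. Relays and Transfer Rows

A *relay with home $j$* is a symbol $w=x_0(i)$ of strip $j$. The *cell of $w$* is the cell in row $i$ and column $j$ of that strip, which initially equals $w$. We will XOR further symbols into this cell. A survivor set without $j$ never sees the change and obtains $w$ by decoding the strip. A survivor set containing $j$ can use the changed cell as an equation.

A *network* is a directed acyclic graph with three types of vertices:

- *inputs*, which are cells outside the strips and have no incoming arcs;
- relays;
- *terminals*, which are source symbols other than relays and have no outgoing arcs.

The network is realized as follows. Each input is set equal to the XOR of its successors. The successors of each relay are XORed into the cell of that relay.

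For a survivor set $S$, a relay is *open* if its home is in $S$, and *closed* otherwise. A path is open if all its relays are open.

**Lemma III.4.** Suppose that the decoder for $S$ knows all closed relays of a network.

(a) If every terminal reachable from an open relay $w$ by an open path is known, then BP recovers $w$.

(b) If an input lies in a column of $S$, and exactly one open path leads from it to an unknown terminal, then BP recovers that terminal.

*Proof.* For (a), use induction in reverse topological order. Every successor of $w$ is a known terminal, a closed relay, or an open relay satisfying the same hypothesis. Once these are known, the cell of $w$ yields $w$.

For (b), let the path be $w_0,w_1,\dots,w_d$. Consider a successor of $w_i$ other than $w_{i+1}$. It must be a known terminal, a closed relay, or an open relay to which (a) applies, because otherwise there would be a second path. Recover all such successors. The input then yields $w_1$, the cell of $w_1$ yields $w_2$, and so on. ∎

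We always *split* networks so that each vertex has at most two successors. The outgoing arcs of a vertex with $d>2$ successors are replaced by a binary tree with $d-2$ new relays. Their home is the column of that vertex if it is an input, and its home if it is a relay. Splitting preserves the number of open paths from each input in $S$ to each terminal. It adds at most one relay per original arc.

**Construction III.5 (transfer row).** Let $T$ be a survivor set and $v$ a border symbol of a strip. Within this construction, number the columns so that $T=\{1,\dots,k\}$. The transfer row for $(T,v)$ has cells $c_1,\dots,c_n$ and $k$ new source symbols $u,y_2,\dots,y_k$. We call $u$ its *absorbing symbol*. With the conventions $y_1=v$ and $y_{k+1}=0$, set
$$c_i=y_i\oplus y_{i+1}\qquad(1\le i\le k). \tag{2}$$

The cells $c_l$ with $l>k$ are the inputs of a network, defined as follows. Write a survivor set as $S=\{s_1<\dots<s_k\}$ and put $s_0=0$. For $l>k$ and $2\le a\le i\le k$, define
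$$\mathcal B(l)=\{S: s_k=l\},\qquad \mathcal B(l,a,i)=\{S: s_{k+1-a}=l,\ \ s_{i-a}<i<s_{i-a+1}\}.$$
The terminal of $\mathcal B(l)$ is $u$, and the terminal of $\mathcal B(l,a,i)$ is $y_i$.

Each family has the form $\{S: s_p\in J_p\text{ for }1\le p\le k\}$, where $J_p$ consists of the values in $\{p,\dots,p+t\}$ that satisfy the stated conditions on $s_p$. For each family, create $k$ layers of new relays. Layer $p$ has one relay $(p,j)$, with home $j$, for each $j\in J_p$. Add arcs

- from $c_l$ to every relay of layer $1$;
- from $(p,j)$ to $(p+1,j')$ whenever $j<j'$;
- from every relay of layer $k$ to the terminal of the family.

Finally, split the network.

**Lemma III.6.** A transfer row for $(T,v)$ uses at most $3k^3t^3$ relays and has the following properties.

(a) The decoder for $T$ recovers $v,y_2,\dots,y_k$ from the row alone. Once it knows the closed relays, it recovers all relays. None of the cells of the row or of its relays in the columns of $T$ contains $u$.

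(b) If $S\ne T$ and the decoder for $S$ knows $v$ and the closed relays, then it recovers $u,y_2,\dots,y_k$ and all relays.

*Proof.* There are $t(1+\binom k2)\le tk^2/2$ families. Before splitting, each contributes at most $k(t+1)$ relays and $k(t+1)^2$ arcs. Since $(t+1)(t+2)\le6t^2$, the total after splitting is at most $3k^3t^3$ relays.

(a) The cells $c_k,\dots,c_1$ yield $y_k,\dots,y_1$. Every predecessor of $u$ is a relay with home $l>k$, which is closed for $T$. Hence the decoder sees no cell of the network containing $u$, and Lemma III.4(a) applies to all open relays.

(b) Consider the network before splitting. An open path through the layers of a family has $k$ increasing homes, all in $S$. These homes must be $s_1,\dots,s_k$. The family therefore provides exactly one open path from its input to its terminal if it contains $S$, and none otherwise.

Let $T\setminus S=\{i_1<\dots<i_m\}$, where $m\ge1$. The columns of $S$ outside $T$ are $s_{k+1-a}$ for $1\le a\le m$. For $i\le k$, the condition $s_{i-a}<i<s_{i-a+1}$ says precisely that $i=i_a$. Thus each input in $S$ has exactly one open path to a terminal. The path from $c_{s_k}$ ends at $u$. For $2\le a\le m$, the path from $c_{s_{k+1-a}}$ ends at $y_{i_a}$. Lemma III.4(b) recovers these terminals.

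Regard the cells (2) as the edges of a path on $y_1,\dots,y_{k+1}$. The $m$ missing edges cut this path into $m+1$ pieces. The pieces contain, respectively, the known values $y_1,y_{i_2},\dots,y_{i_m},y_{k+1}$. BP therefore recovers every $y_i$. Lemma III.4(a) then gives the remaining relays. ∎

**Example 1.** For $n=4$, $k=2$ and $T=\{1,2\}$, we have $c_1=v\oplus y_2$ and $c_2=y_2$. The set $T$ learns $v$ and $y_2$ but does not see $u$. Given $v$ and its closed relays, the set $\{1,3\}$ obtains $y_2$ from $c_1$ and $u$ through $c_3$. The set $\{3,4\}$ obtains $y_2$ through $c_3$ and $u$ through $c_4$. In each case, two cells of the row yield two new symbols.

### D. Assembly and Decoding

**Construction III.7.** List the survivor sets as $T_1,\dots,T_N$. The code has three kinds of rows.

*Strips.* Strip $j$ has length $L_j=Q_j+(N+3)\Delta$, where $Q_j$ is at least the number of relays with home $j$ required below. These relays are taken to be distinct symbols $x_0(i)$ with $\Delta<i\le\Delta+Q_j$. For the set $T_g$, apply Lemma III.3 to strip $j$ with
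$$\theta=Q_j+(g+2)\Delta .$$
This defines the seeds and idle cells of $T_g$ in each strip. Idle cells of different survivor sets lie in different rows. All of them lie after row $Q_j+2\Delta$ and before the last $\Delta$ rows.

*Balancing rows.* Add $nD$ rows, initially empty, with no new source symbols. The *spare cells* of $T$ are its idle cells together with the $knD$ cells of the balancing rows in its columns. By Lemma III.3(1), summed over the $n$ strips, $T$ has exactly as many spare cells as seeds. Fix a bijection between the two sets.

*Transfer rows.* For every $T$ and every seed $v$ of $T$, add a transfer row for $(T,v)$. Assign its absorbing symbol to the spare cell paired with $v$. If that cell is idle, XOR the absorbing symbol into it. A balancing cell in column $j$ is assigned one absorbing symbol for each $T\ni j$. Make it the input of a network with an arc to each assigned symbol, and split this network.

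The numbers of transfer rows and relays do not depend on the strip lengths, so the choice of the $Q_j$ is not circular.

*Proof of Theorem III.1(b).* Let $G$ be the number of transfer rows. The array has
$$b=\sum_jL_j+nD+G$$
rows and $\sum_jk(L_j+D)+kG=kb$ source symbols. It is therefore an MDS code provided that BP succeeds. Fix a survivor set $S$ and decode in the following order.

1. Use the transfer rows of $S$ to recover all seeds of $S$, by Lemma III.6(a).

2. The first and last $\Delta$ rows of each strip are unchanged. By Lemma III.3(2), recover all borders. These contain the seeds of every survivor set.

3. For $j\notin S$, the first $Q_j+2\Delta$ rows of strip $j$ are changed only in column $j$. By Lemma III.3(3), recover every relay with home $j$. All closed relays are now known.

4. By Lemma III.6(b), recover all new symbols and relays of the transfer rows of every $T\neq S$. By Lemma III.6(a), do the same for the transfer rows of $S$, apart from their absorbing symbols.

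5. Each balancing cell in $S$ now has one unknown terminal, the absorbing symbol assigned to it by $S$. Its network is a tree in which every relay is open. By Lemma III.4, recover that terminal and those relays.

6. Consider the symbols that have been XORed into strip cells in the columns of $S$. A successor of an open relay is known by Steps 1 and 3–5. A symbol added to an idle cell of $T\ne S$ is known by Step 4. The only other additions are in the idle cells of $S$. Hence the sequence in Lemma III.3(1) can be carried out in every strip, skipping symbols that are already known. This recovers all strips.

7. Each idle cell of $S$ now has one unknown symbol, the absorbing symbol added to it. Recover these.

All source symbols have been recovered.

Cells of transfer rows and balancing rows have degree at most $2$. Cells of relays have degree at most $3$. Every other strip cell receives at most one additional symbol. Since $\min\{k,2t\}\ge2$, we obtain $\sigma\le\min\{k,2t\}+1$.

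It remains to count rows. We have $G\le N\cdot n\cdot2kD=2k^2n^2N$. The transfer rows use at most $6k^5t^3n^2N$ relays. The balancing networks have $knDN=k^2n^2N$ arcs before splitting, so they use at most that many relays. With the least admissible $Q_j$, and using $N\ge3$ and $k\ge2$,
$$b\le 6k^5t^3n^2N+k^2n^2N+k^2n^2(N+3)+kn^2+2k^2n^2N\le7k^5t^3n^2N .$$
Increasing $Q_1$ by one increases $b$ by one, so every larger height is attained. ∎

## IV. Asymptotically MDS Array BP-XOR Codes

We now allow overhead. In the asymptotic statements of this section, the rate $r\in(0,1)$ is fixed and $n\to\infty$.

### A. A Lower Bound on the Overhead

Theorem III.1(a) examined the last symbol to be decoded. The next bound examines the last $m$ symbols. Write $H_m=\sum_{i=1}^m1/i$.

**Theorem IV.1.** Every array BP-XOR code satisfies, for each integer $1\le m\le K$,
$$b'-b\ \ge\ H_m\left(\frac{t+1}{n}-\sqrt{\frac{m\ln K}{2k}}\right)-\frac mk .$$

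*Proof.* For $1\le d\le m$ we have
$$\sum_{i=1}^m\frac{d\binom{m-d}{i-1}}{i\binom mi}=1. \tag{3}$$
Indeed, in a random ordering of $m$ objects of which $d$ are marked, the $i$th term is the probability that the first marked object is in place $i$.

Fix a set $U$ of $m$ source symbols. Choose a random nonempty $X\subseteq U$ by taking size $i$ with probability $1/(iH_m)$ and then a uniform subset of that size. By (3), a cell that meets $U$ isolates $X$ with probability exactly $1/H_m$.

Let $\gamma_j(U)$ be the number of cells of column $j$ that meet $U$, and let $\pi_j(U)\in[0,1]$ be the probability that column $j$ isolates $X$. The union bound and Lemma II.2 give
$$\gamma_j(U)\ge H_m\pi_j(U),\qquad \sum_{j=1}^n\pi_j(U)\ge t+1 .$$

For each survivor set $S$, fix a decoding order and let $U_S$ consist of its last $m$ symbols. The cells used in the first $K-m$ steps do not meet $U_S$. Therefore
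$$\sum_{j\in S}b_j\ge K-m+H_mZ_{U_S}(S),\qquad\text{where } Z_U(S)=\sum_{j\in S}\pi_j(U). \tag{4}$$

Now let $S$ be uniformly random. For each fixed $U$, we have $\mathbb EZ_U\ge k(t+1)/n$. Hoeffding's bound for sampling without replacement [20] gives
$$\mathbb E\,e^{\lambda(\mathbb EZ_U-Z_U)}\le e^{k\lambda^2/8}\qquad(\lambda>0).$$
There are at most $K^m$ sets $U$. By Jensen's inequality,
$$\mathbb E\max_U(\mathbb EZ_U-Z_U)\le\min_{\lambda>0}\left(\frac{m\ln K}{\lambda}+\frac{k\lambda}8\right)=\sqrt{\frac{km\ln K}2}.$$
The left side of (4) has mean $kb'$. Taking expectations in (4) and dividing by $k$ proves the theorem. ∎

**Corollary IV.2.** At a fixed rate, if $\Lambda=n/\ln(kb)\to\infty$, then
$$b'-b\ge(1-r)\ln\Lambda-O(\ln\ln\Lambda).$$
In particular, $\log b=n^{o(1)}$ implies $b'-b\ge(1-r-o(1))\ln n$, and bounded $b'-b$ requires $b=2^{\Omega(n)}$.

*Proof.* Take $m=\lfloor\Lambda/\ln^2\Lambda\rfloor$, which is eventually between $1$ and $k$. Then $H_m=\ln\Lambda-2\ln\ln\Lambda+O(1)$, and the square root in Theorem IV.1 is $O(1/\ln\Lambda)$. ∎

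**Remark IV.3.** At a fixed rate, the full exponent $h(r)$ is needed whenever $b'-b=o(1)$. Put $w=2k(b'-b)=o(n)$. By Markov's inequality, at least half of the survivor sets hold at most $K+w$ cells. For such a set, the last decoded symbol occurs in at most $w+1$ of its columns. Every symbol occurs in at least $t+1$ columns, so it is last for at most $\sum_{i\le w+1}\binom{t+1}{i}\binom{k-1}{i-1}=2^{o(n)}$ of these sets. Hence $b\ge2^{(h(r)-o(1))n}$.

### B. Codes of Logarithmic Height

The function $\kappa(1-e^{-1/\kappa})=\int_0^1e^{-x/\kappa}dx$ increases from $0$ to $1$ for $\kappa>0$. Define $\kappa_r$ by
$$\kappa_r\bigl(1-e^{-1/\kappa_r}\bigr)=1-r .$$

**Theorem IV.4.** Fix $r\in(0,1)$ and $\kappa>\kappa_r$. For all sufficiently large $n$ with $k=rn$, and every $b\ge1$, there is an array BP-XOR code with columns of equal size and
$$b'-b\le\kappa\ln n+O\bigl(\sqrt b+\ln\ln n\bigr).$$
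The implied constant depends only on $r$ and $\kappa$. No bound on the maximum degree is asserted.

*Proof.* See Appendix B. ∎

**Corollary IV.5.** For a fixed rate $r$ and a fixed $\epsilon>0$,
$$(1-r-o(1))\frac{\ln n}{\epsilon}\le b_\epsilon(n,k)\le(\kappa_r+o(1))\frac{\ln n}{\epsilon}.$$

*Proof.* For $b=O(\ln n)$, the error term in Theorem IV.4 is $o(\ln n)$. Letting $\kappa$ decrease to $\kappa_r$ gives the upper bound. In the same range of $b$, Corollary IV.2 gives $\epsilon b\ge(1-r-o(1))\ln n$. ∎

## V. Numerical Results

Table I evaluates Theorem III.1(a).

**Table I. Heights required by MDS array BP-XOR codes**

| $(n,k)$ | $(14,10)$ | $(20,10)$ | $(106,100)$ | $(1006,1000)$ |
|---|---|---|---|---|
| $b$ is at least | $21$ | $1680$ | $2.4\times10^6$ | $2.0\times10^{11}$ |

The last two parameter pairs appear in the latency simulations of [1, Sec. V], where an exact MDS array BP-XOR code with $b=100$ is assumed. They pass the degree condition used there, but the table shows that no such code exists. At that number of cores, overhead is unavoidable even for six stragglers.

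Table II compares the two leading constants of Corollary IV.5. These are limits as $n\to\infty$, and lower-order terms matter at practical lengths.

**Table II. Leading constants of $\epsilon\, b_\epsilon(n,k)/\ln n$**

| Rate $r$ | $0.5$ | $0.75$ | $0.9$ |
|---|---|---|---|
| Lower bound $1-r$ | $0.5$ | $0.25$ | $0.1$ |
| Upper bound $\kappa_r$ (rounded) | $0.628$ | $0.255$ | $0.1000045$ |

## VI. Conclusion

The least height of an MDS array BP-XOR code equals the number of straggler patterns, up to a polynomial factor. This height can be attained with a degree within a factor of three of the optimum. When the stragglers form a fixed fraction of the cluster, exact codes thus need exponentially many tasks per node. With any fixed positive overhead and unrestricted degree, logarithmically many are necessary and sufficient.

Two questions remain. The polynomial factor in Theorem III.1 is not optimized, and it matters when $k$ or $n-k$ is small. Also, at a fixed rate our bounds determine the order of the least additive overhead $b'-b$ for $b=O(\log^2n)$ and show that it is zero for $b\ge n^{10}\binom nk$. They do not determine its order between these ranges.

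## Appendix A: Proof of Lemma III.3

Call a bijection $\mu$ from $S$ to the streams *admissible* if $\mu(l)\in P(l)$ for all $l\in S$. Its weight is $\sum_{l\in S}l\mu(l)$.

*Lemma A.1.* There is a unique admissible bijection $\mu^+$ of maximum weight, and a unique one $\mu^-$ of minimum weight.

*Proof.* Write $S=\{l_0<\dots<l_{k-1}\}$. Since $p\le l_p\le p+t$, the map $l_p\mapsto p$ is admissible.

If $0\in S$, position $0$ must be matched with stream $0$, and we remove both. Group the remaining positions of $S$ into sets $A_g$, and the remaining streams into sets $B_g$, according to the value $g=\lfloor\cdot/t\rfloor$. A position and a stream may be matched exactly when their groups are consecutive in the list
$$A_0,B_0,A_1,B_1,\dots$$
Working from the left, the group sizes determine the number of matched pairs between any two consecutive groups.

Exchanging the partners of two members of one group preserves admissibility. It changes the weight by $\pm(l-l')(p-p')\neq0$. Hence a bijection of maximum weight preserves order on every group, and one of minimum weight reverses order on every group. In either case, this determines which members of a group are matched into each neighboring group. It then determines the matching between these subsets. ∎

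**Potentials.** Form a directed graph on the streams. For $l\in S$, $p=\mu^+(l)$ and $q\in P(l)\setminus\{p\}$, draw an arc $q\to p$ of length $(q-p)l+1/k$.

Along a simple cycle, the terms $(q-p)l$ add up to the change in weight caused by rematching along the cycle. By Lemma A.1, this change is at most $-1$. A simple cycle has at most $k$ arcs, so no cycle has positive length.

Let $\alpha_p$ be the greatest length of a walk ending at $p$, allowing the empty walk. Each arc has length at most $D$, so $0\le\alpha_p\le(k-1)D=\Delta-D$. For each arc as above, $pl+\alpha_p>ql+\alpha_q$.

The same argument with the weights negated gives numbers $0\le\beta_p\le\Delta-D$ such that $pl-\beta_p<ql-\beta_q$ whenever $p=\mu^-(l)$ and $q\in P(l)\setminus\{p\}$. Define
$$\phi(x_p(\tau))=\tau+\alpha_p,\qquad \psi(x_p(\tau))=\tau-\beta_p .$$
In a cell in position $l\in S$, the symbol of stream $\mu^+(l)$ has the strictly largest $\phi$. The symbol of stream $\mu^-(l)$ has the strictly smallest $\psi$. Since $0\le pl<D$, every symbol in a cell of row $i$ satisfies
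$$i\le\phi<i+\Delta. \tag{5}$$

**Seeds.** For each $l\in S$, the *left seeds* are the symbols $x_p(\tau)$ with $p=\mu^+(l)$ and $\tau\le pl$. The *right seeds* are those with $p=\mu^-(l)$ and $\tau>L+pl$. All seeds lie in the border. Their number is at most $2kD$ and depends only on $S$.

**The two passes.** The *forward pass* treats symbols in increasing order of $\phi$, up to a chosen level at most $L$. A symbol $x_p(\tau)$ that is not a left seed is obtained from row $\tau-pl$ in the position $l$ with $\mu^+(l)=p$. This row lies between $1$ and $\phi(x_p(\tau))$. All other symbols of the cell have smaller $\phi$, so the step is valid.

The *backward pass* treats symbols in decreasing order of $\psi$. A symbol $x_p(\tau)$ with $\tau>D$ that is not a right seed is obtained from row $\tau-pl$ in the position $l$ with $\mu^-(l)=p$. This row lies in $(\tau-D,L]$, and all other symbols of the cell have larger $\psi$.

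**Part 3.** We have $\phi(x_0(i))\le i+\Delta$, so the forward pass reaches $x_0(i)$ within the first $i+\Delta$ rows.

**Part 2.** Symbols with $\tau\le D$ have $\phi\le\Delta$, so the forward pass reaches them within the first $\Delta$ rows. Symbols with $\tau>L$ have $\psi>L-\Delta+D$. The backward pass through all symbols with $\psi>L-\Delta+D$ uses only rows after $L-\Delta$.

**Part 1.** Run the forward pass up to level $\theta$, and then run the backward pass on the remaining symbols. These have $\phi>\theta$, and hence $\tau>\theta-\Delta+D\ge D$. Each backward step is valid, since every symbol with larger $\psi$ has already been treated by one of the two passes.

By (5), the forward pass uses every cell of $S$ in rows up to $\theta-\Delta$, and the backward pass uses every cell of $S$ in rows after $\theta$. No cell is used twice, because all its symbols are known after its first use. Counting steps gives
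$$k(L+D)-\#\text{seeds}=kL-\#\text{idle cells},$$
which is the stated relation. ∎

## Appendix B: Proof of Theorem IV.4

For $b>n^4$, the Mojette code with directions $(p_i,1)$ in [1, Sec. III-C] has columns of size at most $b+n^2\le b+\sqrt b$. Repeating cells makes the sizes equal. We may therefore assume $b\le n^4$.

Choose $\eta>0$ with $\kappa(1-e^{-1/\kappa})\ge1-r+2\eta$, and put
$$m_0=\lfloor\eta^2n/\ln K\rfloor=\Theta(n/\ln n).$$
We use two groups of random rows. The LT rows reduce the number of unknown symbols below $m_0$, and the nested rows finish the decoding. Empty cells are allowed and are counted.

**Nested rows.** Independently for each column, give every source symbol an independent uniform label in $[0,1]$, and choose $\vartheta$ uniformly in $[0,1)$. For each integer $0\le i\le\kappa\ln(n/\eta)$, include the XOR of all symbols whose label is at most $e^{-(i+\vartheta)/\kappa}$. This uses $\kappa\ln n+O(1)$ rows.

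Fix $U$ with $1\le|U|\le m_0$. Let $\xi<\xi'$ be its two smallest labels, with $\xi'=1$ if $|U|=1$. The column isolates $U$ if some threshold lies in $[\xi,\xi')$.

The ratio $\xi/\xi'$ is uniform on $[0,1]$, so $Y=\ln(\xi'/\xi)$ is exponential with mean one. If all $i\ge0$ were allowed, a suitable threshold would exist with probability
$$\mathbb E\min\{1,\kappa Y\}=\kappa(1-e^{-1/\kappa}).$$
The restriction on $i$ matters only if $\xi<\eta/n$, which has probability at most $\eta$. Each column thus isolates $U$ with probability at least $1-r+\eta$.

By Hoeffding's inequality, the probability that at most $t$ columns isolate $U$ is at most $e^{-2\eta^2n}$. There are at most $K^{m_0}\le e^{\eta^2n}$ such sets $U$. With probability $1-o(1)$, every survivor set therefore isolates all of them. In that case, BP cannot stop while between $1$ and $m_0$ symbols are unknown.

**LT rows.** Put $\delta_m=2\sqrt{n/m}+2n/m$. Define a measure $\nu$ on sets of source symbols as the sum of the following parts.

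- Mass $1$ is spread uniformly over the singletons. For $2\le d\le K$, mass $K/(d(d-1))$ is spread uniformly over the $d$-sets. These masses add up to $K$.
- For each $s=2^im_0\le K$ with $i\ge0$, mass $6s\delta_s$ is spread according to the random set that contains each symbol independently with probability $1/(2s)$.

The total mass is
$$M=K+O\bigl(\sqrt{nK}+n\ln(2K/m_0)\bigr).$$
Give each column $\lceil M/k\rceil=b+O(\sqrt b+\ln\ln n)$ independent cells with distribution $\nu/M$.

Let $\lambda_m$ be the $\nu$-mass of the sets that meet a given $m$-set in exactly one prescribed element. It is nonincreasing in $m$. The first part of $\nu$ contributes
$$\frac1K+\sum_{i=1}^{K-1}\frac{\binom{K-m}{i}}{i\binom{K-1}{i}}=\sum_{i=m}^K\frac1i\ \ge\ \ln\frac Km .$$
The equality holds at $m=K$, and by (3) the left side increases by $1/m$ when $m+1$ is replaced by $m$. For $s\le m<2s$, the second part contributes at least $3\delta_s(1-\frac1{2s})^{2s-1}\ge\delta_m$. Hence
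$$p_m:=e^{-\lambda_m}\le\frac mK\,e^{-\delta_m}\qquad(m_0\le m\le K). \tag{6}$$

Suppose first that the decoder receives a Poisson process of cells with intensity $\nu$. The presence of different sets is then independent. If BP stops with a given $m$-set $U$ unknown, two events must occur:

1. No received cell isolates $U$. This has probability $p_m^m$.
2. The symbols outside $U$ can be assigned distinct received sets, each containing its symbol and avoiding $U$.

The two events involve different sets, so they are independent. For a single symbol outside $U$, a suitable set is present with probability $1-e^{-\lambda_{m+1}}\le1-p_m$.

The van den Berg–Kesten inequality [21] states that, for finitely many independent binary variables, the probability that increasing events occur with pairwise disjoint witnesses is at most the product of their probabilities. The second event thus has probability at most $(1-p_m)^{K-m}$.

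By (6) and the Chernoff bound for a binomial variable, BP stops with exactly $m\ge m_0$ unknown symbols with probability at most
$$\binom Kmp_m^m(1-p_m)^{K-m}\le\exp\bigl(-m(\delta_m-1+e^{-\delta_m})\bigr)\le\exp\left(-\frac{m\delta_m^2}{2+\delta_m}\right)\le e^{-2n}.$$

A survivor set actually receives at least $\lceil M\rceil$ independent cells. A Poisson variable of mean $M$ is at most $\lceil M\rceil$ with probability at least $1/2$, and additional cells never harm BP. The probability that the LT rows leave this survivor set with at least $m_0$ unknown symbols is therefore at most $2Ke^{-2n}$. Summed over at most $2^n$ survivor sets, this tends to zero.

With probability $1-o(1)$, both groups of rows have the required properties, and together they form the desired code. ∎
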